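# Worst-case convergence rate of ratio consensus over primitive sets of matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how slow a ratio consensus algorithm can be when its updates are drawn independently from a primitive set of matrices, with no condition on the diagonals. In this setting Gerencsér [1] bounds the almost sure rate by a computable quantity $\eta_2/2$ and proves that it is negative, without estimating its size. Suppose that there are $p$ agents, each update has probability at least $\varepsilon$, and each positive matrix entry is at least $\alpha$. We prove that $\eta_2\le -c(\varepsilon\alpha)^{p-1}$, and that the product of the updates becomes positive in expected time at most $C\varepsilon^{-(p-1)}$, where $c$ and $C$ are absolute constants. Examples attain both bounds up to the constants. The exponent is thus linear in $p$, although the shortest positive product can have quadratic length. The same argument shows that the largest expected synchronization time of a $p$-state automaton driven by a fair coin is of order $2^p$.

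## I. Introduction

*Ratio consensus* computes the average of values held at the nodes of a directed network. Each node passes on fractions of a value and of a weight, and uses their quotient as its estimate. The method goes back to the *push-sum* algorithm of Kempe et al. [2] and the *weighted gossip* of Bénézit et al. [3].

The analyses in [3] and in Iutzeler et al. [4] require every update matrix to have a positive diagonal. Gerencsér and Gerencsér [5] identified the almost sure (a.s.) rate under the weaker condition of *sequential primitivity*, which asks only that the product of the updates eventually becomes positive. For i.i.d. updates, Gerencsér [1] derived this condition from the *primitivity* of the set of possible updates, and gave a computable bound $\eta_2/2<0$ on the rate. Later work makes such bounds cheaper to evaluate and extends them to Markovian dynamics [6], [7].

The negativity of $\eta_2$ is obtained in [1] from the Perron–Frobenius theorem, which says nothing about its size. We ask what rate primitivity guarantees, and how long one has to wait for the positive product.

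To see the difficulty, follow two tokens moved by the updates. With positive diagonals one token can wait while the other walks to it, so they can meet within $p-1$ steps. Under primitivity alone this may take order $p^2$ steps. Waiting for a suitable sequence of updates guarantees a speed of only $(\varepsilon\alpha^2)^{p(p-1)/2}$, up to polynomial factors.

The length of such sequences has been studied extensively. Primitive sets were introduced by Protasov and Voynov [8]. Blondel et al. [9] and Gerencsér et al. [10] related their shortest positive products to reset words of synchronizing automata, and Chevalier et al. [11] made the corresponding connection for consensus. Nowak [12] gives rates for deterministic consensus without positive diagonals, some of which involve the possibly quadratic exponent of the graph. The closest work on random sequences is that of Gusev [13], who constructed $p$-state automata that need $2^{p-1}$ tosses of a fair coin on average to synchronize. We know of no earlier general upper bound with a subquadratic exponent for any of these waiting times.

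We show that the correct exponent is $p-1$, with no further factor depending on $p$. The proof combines a chain of subspaces, as used for automata by Pin [14] and Kari [15] (see also [16]), with an inequality that turns a small decrease in the expected rank of a random map into a decrease by a constant factor.

## II. Technical setup and main results

Let $p\ge2$ and $[n]=\{1,\dots,n\}$. Starting from $x_0\in\mathbb R^p$ and $w_0=\mathbf 1$, values and weights evolve by
$$x_n=A_nx_{n-1},\qquad w_n=A_nw_{n-1}.$$
Put $M_n=A_n\cdots A_1$, $\bar x=\mathbf 1^\top x_0/p$ and $J=\mathbf 1\mathbf 1^\top/p$. The a.s. rate is
$$\gamma=\limsup_{n\to\infty}\frac1n\log\sum_{i=1}^p\left|\frac{x_n^i}{w_n^i}-\bar x\right|.$$

A non-negative matrix is *allowable* if it has no zero row and no zero column. A set of non-negative matrices is *primitive* if some product of its elements, with repetitions permitted, is entrywise positive. We work under the hypotheses of [1].

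**Assumption 1.** The matrices $A_n$ are i.i.d., and their law is fully supported on a primitive Borel set $\mathcal A$ of allowable column-stochastic matrices. The logarithm of the least positive entry of $A_1$ is integrable.

Write $\rho$ for the spectral radius. Theorem 1 of [1] states that under Assumption 1
$$\gamma\le\frac{\eta_2}{2}<0\quad\text{a.s.},\qquad \eta_2=\log\rho\left(\mathbb E(A_1^{\otimes2})(I-J)^{\otimes2}\right).\tag{1}$$
We use (1) only to pass from $\eta_2$ to $\gamma$. Throughout, $c$ and $C$ denote positive absolute constants, which may change from line to line.

**Theorem 2.** *Let Assumption 1 hold.*

*(a) Suppose that each element of $\mathcal A$ has probability at least $\varepsilon>0$, and that all positive entries are at least $\alpha>0$. Then*
$$\gamma\le\eta_2/2\le-c\,(\varepsilon\alpha)^{p-1}\quad\text{a.s.}$$

*(b) For arbitrary $\mathcal A$, let $\beta$ be the least positive entry of $\mathbb E(A_1^{\otimes2})$. Then*
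$$\gamma\le\eta_2/2\le-c\,(\beta/p^2)^{p-1}\quad\text{a.s.}$$

The second result is a quantitative form of sequential primitivity. It does not depend on the sizes of the entries.

**Theorem 3.** *Let $(A_n)$ be i.i.d. in a finite primitive set of allowable matrices, each having probability at least $\varepsilon\in(0,1/2]$. Then $\tau=\min\{n:M_n>0\}$ satisfies*
$$\mathbb E\tau\le C\varepsilon^{-(p-1)}.$$

Section VII gives examples with $\mathbb E\tau\ge\varepsilon^{-(p-1)}$ for all $p$ and $\varepsilon\le1/2$. If also $p\ge4$ and $\alpha\le1/(4p)$, it gives examples with $\gamma\ge-8(\varepsilon\alpha)^{p-1}$. So Theorem 2(a) is sharp for the true rate as well as for $\eta_2$.

A complete deterministic automaton is *synchronizing* if some word, called a *reset word*, sends all states to the same state.

**Corollary 4.** *Let a synchronizing automaton with $p$ states read i.i.d. letters, each having probability at least $\varepsilon\in(0,1/2]$. The expected time until the input is a reset word is at most $C\varepsilon^{-(p-1)}$.*

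In particular, for a fair coin the automata of [13] are the slowest possible, up to a constant factor.

## III. Random maps and schedules

All three results follow from one statement about maps. We identify $f:[p]\to[p]$ with the matrix given by $fe_i=e_{f(i)}$. The product $fg$ is then $f\circ g$, and $\operatorname{rk}f=|\operatorname{Im}f|$. For $y\in\mathbb R^p$ we have $y\circ f=f^\top y$, and we write $y(S)=\sum_{i\in S}y^i$.

At each time a random set of maps is offered, and we choose one of them. For Theorem 2 these sets will be singletons. The choice is needed for Theorem 3.

**Assumption 5.** The sets $\mathcal F_1,\mathcal F_2,\dots$ are i.i.d. non-empty sets of maps. There are $\delta\in(0,1/2]$ and a deterministic set of maps $\mathcal G$ with the following properties.

- Every constant map is a product of elements of $\mathcal G$.
- Every linear functional $\ell$ on $p\times p$ matrices that is not identically zero on $\mathcal G$ satisfies
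$$\mathbb P\big(\ell(f)\ne0\text{ for some }f\in\mathcal F_1\big)\ge\delta.\tag{2}$$

Since $\mathbf 1^\top f\mathbf 1=p$ for every map, (2) also applies to affine functionals.

**Definition 6.** A *schedule* inspects $\mathcal F_1,\mathcal F_2,\dots$ in turn and selects $f_n\in\mathcal F_n$, using what it has seen so far and independent randomness. It halts at a stopping time $\sigma\ge0$ and outputs $G=f_1f_2\cdots f_\sigma$. Its *cost* is $t(G)=\mathbb E\sigma$, and its *mean rank* is $R(G)=\mathbb E\operatorname{rk}G$.

We use the same letter for a schedule and its output. A product $HG$ of schedules means running $H$, and then running $G$ on the unused sets with fresh randomness. The factors are therefore independent, and their costs add. We write $G'$ for an independent copy of $G$.

**Proposition 7.** *Under Assumption 5 there are a set $L\subseteq[p]$ of size $N\ge1$ and a schedule of cost at most $CN^{-3}\delta^{-(p-1)}$ whose output is a.s. a constant map. Each element of $L$ is the value of this map with probability at least $N^{-3}/4$.*

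Assumption 5 remains in force until this is proved in Section V.

We will repeatedly use the following waiting time estimate. Suppose that an adapted process with values in $\{0,\dots,k\}$, whenever it is positive, decreases at the next step with conditional probability at least $\delta$. Comparison with the first run of $k$ successes in Bernoulli trials shows that it hits $0$ in expected time at most
$$\sum_{j=1}^k\delta^{-j}\le2\delta^{-k}.\tag{3}$$

A single point can be made to forget its starting position at a cost far below $\delta^{-(p-1)}$ when $p$ is large. Set $\zeta=1/(100p^6)$.

**Lemma 8.** *There are a probability vector $\pi$ and a schedule $Z$ with $t(Z)\le Cp^4\delta^{-p/2}$ such that*
$$|\mathbb P(Z(i)\in S)-\pi(S)|\le\zeta\qquad\text{for all }i\in[p],\ S\subseteq[p].$$

The proof is in the Appendix. Note that $Z$ need not merge any points.

Relabel the nodes so that $\pi^1\ge\dots\ge\pi^p$. Let $N$ be the largest index with $\pi^N\ge N^{-3}/2$. It exists because $\sum_{n\geq1} n^{-3}/2<1$. We will take $L=[N]$.

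For $n\ge N$ we have $\sum_{i>n}\pi^i\le1/(4n^2)$. Hence every schedule $G$ satisfies
$$\mathbb E\,|\operatorname{Im}(ZG)\setminus[n]|\le R(G)\left(\frac1{4n^2}+\zeta\right),\qquad n\ge N.\tag{4}$$
Finally, define
$$\kappa=\frac1{48N^5},\qquad t_*=t(Z)+2^{4-2\sqrt N}\delta^{-(p-1)},$$
$$d(G)=R(G)-R(G'ZG)\ge0.$$

## IV. A first decrease in the rank

Pin's argument [14] lowers the rank of a word by inserting a short word between two copies of it. We need a version in which the two copies are independent and random.

**Lemma 9.** *Suppose that $R(G)\le2N$ and $\mathbb P(\operatorname{rk}G=1)<1/2$. Then there is a schedule $H$ with $t(H)\le t(G)+t_*$ and*
$$R(G)-R(HG)\ge\max\{\kappa,d(G)\}.$$

*Proof.* If $d(G)\ge\kappa$, take $H=G'Z$. From now on assume $d(G)<\kappa$.

*Step 1: the rank is nearly deterministic.* Both $\operatorname{rk}G-\operatorname{rk}(G'ZG)$ and $\operatorname{rk}G'-\operatorname{rk}(G'ZG)$ are non-negative integers with mean $d(G)$. Thus
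$$\operatorname{rk}G=\operatorname{rk}(ZG)=\operatorname{rk}G'$$
with probability at least $1-2\kappa$. Conditioning on $G'$, we find an integer $r$ with
$$\mathbb P\big(\operatorname{rk}G=\operatorname{rk}(ZG)=r\big)\ge1-2\kappa.\tag{5}$$
By hypothesis $r\ge2$. Put $S=\operatorname{Im}(ZG)$ and
$$\Omega=\{\operatorname{rk}G=|S|=r,\ S\subseteq[2N^2]\}.$$
From (4) and (5),
$$\mathbb P(\Omega^c)\le2\kappa+2N\left(\frac1{16N^4}+\zeta\right)\le\frac1{5N^3}.$$

*Step 2: an affine subspace of large codimension.* For $y\in\mathbb R^p$ let
$$h(y)=\mathbb P\big(\Omega\cap\{y(S)\ne1\}\big),$$
and let $U$ be the affine hull of $\{y:h(y)\le2\kappa\}$. It contains $\mathbf 1/r$.

Choose at most $2N^2+1$ vectors with $h(y)\le2\kappa$ whose projections to the coordinates $i\le 2N^2$ affinely span the projection of $U$. If $\Omega$ holds and $y(S)=1$ for each chosen vector, then $y(S)=1$ for every $y\in U$. This fails with probability at most
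$$\frac1{5N^3}+3N^2\cdot2\kappa<\frac1{3N^3}.$$
On the other hand, for each $i\le N$,
$$\mathbb P(i\in S)\ge\mathbb P\big(Z(G(1))=i\big)\ge\pi^i-\zeta>\frac1{3N^3}.$$

Consequently the $r$-element sets $T$ with $y(T)=1$ for all $y\in U$ cover $[N]$. Choose among their indicators a basis of the space they span. The sets in this basis still cover $[N]$, so there are at least $N/r$ of them. Therefore
$$\dim U\le p-\lceil N/r\rceil.\tag{6}$$
The existence of one such $T$ also shows that $\mathbf 1/r$ is the only constant vector in $U$. In particular $0\notin U$.

*Step 3: leaving the subspace.* Define affine subspaces, all containing $\mathbf 1/r$, by
$$U_0=U,\qquad U_{j+1}=\{y\in U_j:\ y\circ g\in U_j\text{ for all }g\in\mathcal G\}.$$
Suppose that $U_{j+1}=U_j$. Then $U_j$ is invariant under $\mathcal G$, and hence under all constant maps. With any $y$ it contains $y^i\mathbf 1$ for every $i$, which forces $U_j=\{\mathbf 1/r\}$. So the dimensions decrease strictly until they reach $0$. By (6),
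$$\dim U_k\le r-2\qquad\text{for }k=p+2-r-\lceil N/r\rceil.$$
Here $1\le k\le p-1$ and $k\le p+2-2\sqrt N$. Since $\delta\le1/2$, this gives
$$2\delta^{-k}\le2^{4-2\sqrt N}\delta^{-(p-1)}.\tag{7}$$

Consider a partition of $[p]$ into $r$ labelled classes, some of which may be empty. Define its *depth* as the least $j$ such that the indicator of some class lies outside $U_j$. The depth is at most $k$. Otherwise the $r$ indicators would be non-zero vectors of $U_k$ with disjoint supports, and their affine hull would have dimension $r-1$.

Suppose that the depth is $j\ge1$. Some indicator $y$ lies in $U_{j-1}\setminus U_j$, so $y\circ g\notin U_{j-1}$ for some $g\in\mathcal G$. Take an affine functional $\varphi$ that vanishes on $U_{j-1}$ but not at $y\circ g$, and apply (2) to $f\mapsto\varphi(y\circ f)$. With probability at least $\delta$ we are offered a map $f$ under which the preimage of the partition has smaller depth.

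Select such a map whenever possible. By (3), starting from any partition, this produces at cost at most $2\delta^{-k}$ a map $W$ under which the preimage of the partition has depth $0$.

*Step 4: the schedule.* First run $G'$. If $\operatorname{rk}G'=r$, construct $W$ for the partition into the fibres of $G'$. Otherwise let $W$ be the identity. Then run $Z$, and output $H=G'WZ$. By (7), $t(H)\le t(G)+t_*$.

In the product $HG=G'WZG$ the pair $(Z,G)$ is independent of $(G',W)$. Condition on $(G',W)$ with $\operatorname{rk}G'=r$. The preimages under $G'W$ of the $r$ points of $\operatorname{Im}G'$ partition $[p]$, and one class has an indicator $y\notin U$. Thus $h(y)>2\kappa$.

On $\Omega\cap\{y(S)\ne1\}$ the $r$-element set $S$ must miss one of the $r$ classes, so $\operatorname{rk}(HG)<r=\operatorname{rk}G$. Since always $\operatorname{rk}(HG)\le\operatorname{rk}G$, (5) gives
$$R(G)-R(HG)\ge(1-2\kappa)\,2\kappa\ge\kappa>d(G).\qquad\blacksquare$$

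## V. Amplifying the decrease

Each use of Lemma 9 doubles the cost, so we can afford only a few. The next inequality shows that a decrease, once found, can be repeated at additive cost.

**Lemma 10.** *Let $G,H,K$ be schedules with $s=R(K)/R(G)\le1$. Then*
$$R(K)-R(HGZK)\ge(2s-1)\big(R(G)-R(HG)\big)-d(G)-\kappa.$$

*Proof.* Let $B$ be the set of points of $\operatorname{Im}G$ that $H$ merges with another point of $\operatorname{Im}G$. Then
$$\operatorname{rk}G-\operatorname{rk}(HG)=|B|-|H(B)|\ge|B|/2.$$
With $D=R(G)-R(HG)$, this gives
$$\mathbb E|H(B)|=\mathbb E|B|-D,\qquad\mathbb E|B|\le2D.\tag{8}$$

Let $X_K$ be the number of $i\in\operatorname{Im}K$ with $G(Z(i))\in B$, and put $b=\mathbb E\,\pi(G^{-1}(B))$. Apply Lemma 8 to each such $i$ separately, conditionally on $(H,G,K)$. Since $K$ is independent of $(H,G)$,
$$|\mathbb EX_K-R(K)\,b|\le p\zeta\le\kappa/2.\tag{9}$$

To estimate $b$, replace $K$ by $G'$. At most $X_{G'}$ points of $B$ lie in $\operatorname{Im}(GZG')$, and the others lie in $\operatorname{Im}G\setminus\operatorname{Im}(GZG')$. Hence
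$$|B|\le X_{G'}+\operatorname{rk}G-\operatorname{rk}(GZG').$$
Taking expectations and using (9), we get $R(G)\,b\ge\mathbb E|B|-d(G)-\kappa/2$. A second use of (9) yields
$$\mathbb EX_K\ge s\,\mathbb E|B|-d(G)-\kappa.\tag{10}$$

The map $HGZ$ sends all the points counted by $X_K$ into $H(B)$, so
$$\operatorname{rk}(HGZK)\le\operatorname{rk}K-X_K+|H(B)|.$$
Together with (8) and (10), this gives
$$\begin{aligned}R(K)-R(HGZK)&\ge D-(1-s)\,\mathbb E|B|-d(G)-\kappa\\&\ge(2s-1)D-d(G)-\kappa.\qquad\blacksquare\end{aligned}$$

Measuring fibres by a stationary vector, as we do through $b$, goes back to Friedman's work on road colouring [17].

**Lemma 11.** *If $R(G)\le2N$, there is a schedule $G^*$ with*
$$t(G^*)+t_*\le(2N)^C\big(t(G)+t_*\big)$$
*such that $\mathbb P(\operatorname{rk}G^*=1)\ge1/2$ or $R(G^*)\le\frac34R(G)$.*

*Proof.* Let $m$ be the least integer with $2N(7/8)^{m-1}<\kappa$. Then $2^m\le(2N)^C$. Set $G_0=G$, and for $0\le j<m$ let $G_{j+1}=H_jG_j$, with $H_j$ given by Lemma 9. We have
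$$t(G_j)+t_*\le2^j\big(t(G)+t_*\big).$$
If some $G_j$ is constant with probability at least $1/2$, we stop and take $G^*=G_j$. Otherwise put
$$d_j=R(G_j)-R(G_{j+1}),\qquad D_j=R(G_j)-R(G_m).$$
Lemma 9 gives $d_j\ge\max\{\kappa,d(G_j)\}$.

There is a $j<m$ with $D_j\ge8d_j$. If not, then $D_{j+1}\le\frac78D_j$ for every $j<m$, and
$$\kappa\le d_{m-1}=D_{m-1}\le2N(7/8)^{m-1}<\kappa,$$
which is impossible. Fix such a $j$, and define
$$K_0=G_j,\qquad K_{n+1}=G_mZK_n.$$
The sequence $R(K_n)$ is non-increasing. Apply Lemma 10 to the schedules $G_j$, $H=H_{m-1}\cdots H_j$ and $K_n$. As long as $R(K_n)\ge\frac34R(G_j)$, it gives
$$R(K_n)-R(K_{n+1})\ge D_j/2-d_j-\kappa\ge2\kappa.$$
Since $R(K_0)\le2N$, there is an $n\le N/\kappa=48N^6$ with $R(K_n)<\frac34R(G_j)\le\frac34R(G)$. Moreover,
$$t(K_n)+t_*\le(n+1)\,2^m\big(t(G)+t_*\big).$$
We take $G^*=K_n$. $\blacksquare$

*Proof of Proposition 7.* By (4) with $n=N$, every schedule satisfies $R(ZG)\le N+R(G)/3$. A product of $p$ copies of $Z$ therefore has mean rank at most $\frac32N+p3^{-p}\le2N$.

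Start from this product and apply Lemma 11 repeatedly. Mean ranks are at least $1$, so within $1+\log_{4/3}(2N)$ rounds we reach a schedule $G$ that is constant with probability at least $1/2$. It satisfies
$$t(G)+t_*\le e^{C\log^2(2N)}\left(p^5\delta^{-p/2}+4^{-\sqrt N}\delta^{-(p-1)}\right).$$
Using $N\le p$ and $\delta^{p/2-1}\le2^{1-p/2}$, we obtain
$$N^3\delta^{p-1}\big(t(G)+t_*\big)\le e^{C\log^2(2p)}p^8\,2^{1-p/2}+e^{C\log^2(2N)}N^3\,4^{-\sqrt N}.$$
Both terms on the right are bounded by absolute constants.

The required schedule runs $Z$ once, and then runs copies of $G$ until one of them is constant. Its cost is at most $t(Z)+2t(G)$. Its output is the constant map with value $Z(\xi)$, where $\xi$ is independent of $Z$. Each $i\in[N]$ is thus the value with probability at least $\pi^i-\zeta\ge N^{-3}/4$. $\blacksquare$

## VI. From maps to matrix products

The link between primitivity and synchronization is known [9], [10]. We need it in the following form, proved in the Appendix.

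**Lemma 12.** *Let $\mathcal A$ be a primitive set of allowable matrices and $\mathcal G$ a set of maps. Suppose that whenever $i\ne j$ and $A^{k,i}A^{l,j}>0$ for some $A\in\mathcal A$, there is a $g\in\mathcal G$ with $g(i)=k$ and $g(j)=l$. Then every constant map is a product of elements of $\mathcal G$.*

*Proof of Theorem 2.* Given the matrices, draw the values $F_n(i)$ independently, with $F_n(i)$ distributed according to column $i$ of $A_n$. The maps $F_n$ are i.i.d., and
$$M_n=\mathbb E(F_n\cdots F_1\mid A_1,\dots,A_n).\tag{11}$$
We verify Assumption 5 for $\mathcal F_n=\{F_n\}$.

In case (a), let $\mathcal G$ be the support of $F_1$, to which Lemma 12 applies. Suppose that $\ell(g)\ne0$ for some $g\in\mathcal G$. Choose $A\in\mathcal A$ under which $g$ has positive probability. Given $A_1=A$, the variable $\ell(F_1)$ is a sum of independent terms, one for each column.

If all these terms are deterministic, the sum equals $\ell(g)\ne0$. Otherwise some term takes at least two values, each with probability at least $\alpha$. Conditioning on the other terms shows that the sum is non-zero with probability at least $\alpha$. So (2) holds with $\delta=\varepsilon\alpha$. Primitivity requires some column with two positive entries, so $\delta\le\alpha\le1/2$.

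In case (b), let $\delta=\beta/p^2$. Let $\Lambda$ be the span of all linear functionals $\ell$ with $\mathbb P(\ell(F_1)\ne0)<\delta$, and let $\mathcal G$ be the set of maps annihilated by $\Lambda$. A functional that is not identically zero on $\mathcal G$ lies outside $\Lambda$, so (2) holds.

At most $p^2$ of the defining functionals span $\Lambda$, whence $\mathbb P(F_1\notin\mathcal G)<\beta$. If $i\ne j$ and $A^{k,i}A^{l,j}>0$ for some $A\in\mathcal A$, full support gives
$$\mathbb P\big(F_1(i)=k,\ F_1(j)=l\big)=\mathbb E\big(A_1^{k,i}A_1^{l,j}\big)\ge\beta.$$
Some element of $\mathcal G$ must therefore realize this transition, and Lemma 12 applies again.

In both cases, Proposition 7 and Markov's inequality give an integer $n_0\le C\delta^{-(p-1)}$ such that a product of $n_0$ of the maps is constant with probability at least $1/2$. A product containing a constant block is constant, so
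$$\mathbb P(F_n\cdots F_1\text{ is not constant})\le2^{-\lfloor n/n_0\rfloor}.$$
In the Frobenius norm, every map has $\|f(I-J)\|_F^2\le p$, and constant maps have $f(I-J)=0$. By (11) and Jensen's inequality,
$$\mathbb E\|M_n(I-J)\|_F^2\le p\,2^{-\lfloor n/n_0\rfloor}.\tag{12}$$

Column-stochastic matrices satisfy $(I-J)A(I-J)=A(I-J)$. By independence,
$$\left(\mathbb E(A_1^{\otimes2})(I-J)^{\otimes2}\right)^n=\mathbb E\left[\big(M_n(I-J)\big)^{\otimes2}\right].$$
The Frobenius norm of this matrix is at most the left side of (12). Hence $\eta_2\le-(\log2)/n_0\le-c\,\delta^{p-1}$, and (1) completes the proof. $\blacksquare$

For Theorem 3 we join a positive row to a positive column, as is done for shortest products in [9], [10]. The set $L$ in Proposition 7 lets us do so without losing a factor $p$.

*Proof of Theorem 3.* Let $\mathcal F_n$ consist of all maps $f$ with $A_n^{f(i),i}>0$ for every $i$, and let $\mathcal G$ be the union of the possible sets $\mathcal F_1$. By Lemma 12, Assumption 5 holds with $\delta=\varepsilon$.

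Proposition 7 shows that $A_1\cdots A_n$ acquires a positive row in expected time at most $C\varepsilon^{-(p-1)}$. Having a positive row is preserved under multiplication by allowable matrices on either side, and $M_n$ has the same law as $A_1\cdots A_n$. So the first time that $M_n$ has a positive row obeys the same bound, and $M_n$ has one at all later times.

Now apply Proposition 7 to the transposed matrices, obtaining a set $L$ of size $N$ and a schedule. Once $M_n$ has a positive row, we repeat the following two-stage attempt.

First, wait until $M_n$ has a positive row with an index $l\in L$. Consider the digraph with an edge $i\to j$ whenever $A^{j,i}>0$ for some possible update $A$. It is strongly connected. If row $i$ of $M_n$ is positive and $A_{n+1}^{j,i}>0$, then row $j$ of $M_{n+1}$ is positive. The distance from the set of positive rows to $L$ is at most $p-N$, and while non-zero it decreases with probability at least $\varepsilon$. By (3), the expected wait is at most $2\varepsilon^{-(p-N)}$.

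Second, run the schedule on $A_{n+1}^\top,A_{n+2}^\top,\dots$ until it halts, after $\sigma$ steps. With probability at least $N^{-3}/4$ its value is $l$. In that case column $l$ of $A_{n+\sigma}\cdots A_{n+1}$ is positive, and hence $M_{n+\sigma}>0$.

These estimates hold conditionally on the past. The expected time until an attempt succeeds is therefore at most
$$4N^3\left(2\varepsilon^{-(p-N)}+CN^{-3}\varepsilon^{-(p-1)}\right)\le\left(8N^3\,2^{1-N}+4C\right)\varepsilon^{-(p-1)},$$
and the coefficient is bounded uniformly in $N$. $\blacksquare$

Corollary 4 needs an additional step for automata that are not strongly connected. Its proof is in the Appendix.

## VII. Extremal examples

Both examples use two allowable column-stochastic matrices: $P$ with probability $\varepsilon\le1/2$, and $Q$ with probability $1-\varepsilon$.

**Proposition 13.** *For every $p\ge2$ there is such a primitive pair with $\mathbb E\tau\ge\varepsilon^{-(p-1)}$.*

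*Proof.* Under $P$, node $1$ splits its mass between nodes $1$ and $2$, each node $1<i<p$ sends everything to $i+1$, and node $p$ keeps its mass. Under $Q$, each node $i<p$ sends everything to node $1$, and node $p$ splits its mass among all nodes.

Both matrices are allowable, and $QP^{p-1}>0$. Mass from node $1$ can first reach node $p$ only through $p-1$ consecutive factors $P$. The expected wait for such a run is $\sum_{j=1}^{p-1}\varepsilon^{-j}$. $\blacksquare$

**Proposition 14.** *For $p\ge4$ and $0<\alpha\le1/(4p)$ there is such a primitive pair, with all positive entries at least $\alpha$, for which $x_0=e_2-e_1$ gives*
$$\gamma\ge-8(\varepsilon\alpha)^{p-1}\quad\text{a.s.}$$

*Proof.* Let $o(i)\in\{1,2\}$ have the same parity as $i$. Define
$$\begin{aligned}Pe_1&=e_2,\\ Pe_i&=(1-\alpha)e_{o(i+1)}+\alpha e_{i+1}\qquad(2\le i<p),\\ Pe_p&=(1-\alpha)e_{o(p+1)}+\alpha e_{o(p)}.\end{aligned}$$
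Let $Qe_i=e_{o(i)}$ for $i\le p-2$. For $i\in\{p-1,p\}$, let $Q$ send a fraction $\alpha$ from $i$ to each node $j\ge3$ of the same parity as $i$, and the remainder to $o(i)$.

Both matrices are allowable. The digraph of $P$ is strongly connected, and it has cycles of length $2$ and of odd length $p-o(p)+1$. So $P$ is itself primitive.

Here $\bar x=0$. Let $v_n$ be the sum of the even coordinates of $x_n$. The matrix $Q$ preserves parity, while $P$ reverses it except along the edge $p\to o(p)$. Therefore
$$v_{n+1}=v_n\ \text{ under }Q,\qquad v_{n+1}=-v_n\pm\alpha x_n^p\ \text{ under }P.\tag{13}$$

Put $z_n^i=|x_n^i/v_n|$ and $a=\alpha/(1-\alpha)$, and let $i^*\in\{p-1,p\}$ have the parity of $i$. We show by induction that $v_n\ne0$ and $z_n^i\le1/p$ for $i\ge3$. This holds at $n=0$. If it holds at time $n$, then $z_n^2\le2$ and $|v_{n+1}|\ge(1-\alpha)|v_n|$. For $i\ge3$ it follows that
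$$z_{n+1}^i\le az_n^{i-1}\ \text{ under }P,\qquad z_{n+1}^i\le az_n^{i^*}\ \text{ under }Q.\tag{14}$$
Since $2a\le1/p$, the induction is complete.

For $i\ge2$ let $u_i=\limsup_n\frac1n\sum_{k<n}z_k^i$. The strong law for bounded martingale differences gives
$$\frac1n\sum_{k<n}\big(\mathbb 1_{\{A_{k+1}=P\}}-\varepsilon\big)z_k^i\to0\quad\text{a.s.}\tag{15}$$
By (14) and (15), a.s.
$$u_i\le a\varepsilon u_{i-1}+au_{i^*},\qquad 3\le i\le p.$$
The case $i=p$ gives $u_p\le\frac{a\varepsilon}{1-a}u_{p-1}\le u_{p-1}$. We may thus replace $u_{i^*}$ by $u_{p-1}$ and iterate from $u_2\le2$, which yields
$$u_{p-1}\le2(a\varepsilon)^{p-3}+2au_{p-1}.$$
Since $a\le1/15$ and $(1-\alpha)^{-p}\le4/3$,
$$u_p\le\frac{2(a\varepsilon)^{p-2}}{(1-a)(1-2a)}\le4(\varepsilon\alpha)^{p-2}.$$

By (13), $\log|v_{k+1}/v_k|\ge-2\alpha z_k^p\,\mathbb 1_{\{A_{k+1}=P\}}$. Summing and using (15), we get
$$\liminf_{n\to\infty}\frac1n\log|v_n|\ge-2\varepsilon\alpha u_p\ge-8(\varepsilon\alpha)^{p-1}.$$
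Finally, $w_n^i\le p$ implies $\sum_i|x_n^i/w_n^i|\ge|v_n|/p$. $\blacksquare$

In this example $\varepsilon\alpha^2\le\beta\le\varepsilon$. Letting $\varepsilon\to0$ shows that the power of $\beta$ in Theorem 2(b) cannot be lowered either.

## VIII. Conclusion

Over primitive sets of allowable matrices, the worst-case expected time to a positive product is of order $\varepsilon^{-(p-1)}$. Up to a constant, this is the wait for one prescribed sequence of $p-1$ updates. The a.s. speed of ratio consensus and its computable bound $|\eta_2|/2$ are always at least of order $(\varepsilon\alpha)^{p-1}$, and this order is attained for $p\ge4$, $\varepsilon\le1/2$ and $\alpha\le1/(4p)$.

The absolute constants produced by the proof are far from practical, and we have not optimized them. We also do not know the exact worst-case rate for larger $\alpha$, where allowability restricts the examples, or whether the factor $p^2$ in Theorem 2(b) is needed.

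## IX. Appendix

*Proof of Lemma 8.* The digraph with edges $i\to g(i)$, $g\in\mathcal G$, is strongly connected, because $\mathcal G$ generates every constant map. Let $k=\lfloor p/2\rfloor$. From each node at least $k+1>p/2$ nodes can be reached within $k$ steps. So any two nodes can reach a common node within $k$ steps.

Define a schedule $Y$ as follows. Choose $(i,j)$ uniformly among the ordered pairs at distance at most $k$, and fix a shortest path $i=i_0\to\dots\to i_d=j$. For $n=1,\dots,d$, select a map with $f_n(i_{d-n})=i_{d-n+1}$ if one is offered, and any map otherwise. Applying (2) to single matrix entries gives
$$\mathbb P(Y(i)=j)\ge\delta^k/p^2$$
for every such pair.

The laws of $Y(i)$ and $Y(i')$ are thus at total variation distance at most $1-\delta^k/p^2$, for all $i,i'$. Let $\pi$ be a stationary law of the kernel $\mathbb P(Y(i)=j)$, and let $Z$ be the product of $\lceil p^2\delta^{-k}\log(1/\zeta)\rceil$ copies of $Y$. By contraction in total variation, the law of each $Z(i)$ is within $\zeta$ of $\pi$. Since $t(Y)\le k$, the cost of $Z$ is at most $Cp^4\delta^{-p/2}$. $\blacksquare$

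*Proof of Lemma 12.* For $i\ne j$, a positive product provides paths from $i$ and from $j$ to a common node that use the same sequence of matrices. Until the paths first meet, each simultaneous step is realized by an element of $\mathcal G$. So any two nodes are merged by a product from $\mathcal G$. Merging two points of the current image repeatedly produces a constant map.

As $p\ge2$ and no column is zero, every edge $i\to k$ with $A^{k,i}>0$ is realized in $\mathcal G$. These edges form a strongly connected digraph, so the value of the constant map can be moved to any node. $\blacksquare$

*Proof of Corollary 4.* A synchronizing automaton has a unique closed strongly connected component $V$, and it is reachable from every state. Place a token on each state. We first bound the time until all tokens are in $V$, using the counting argument known for automata with a sink [18].

The number of occupied states outside $V$ never increases. Suppose that it equals $j\ge1$, and that the nearest of these states is at distance $d$ from $V$. The interior states of a shortest path from it to $V$ are unoccupied. Hence $d-1+j\le p-|V|$, and so $d\le p-j$.

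With probability at least $\varepsilon$ the next letter reduces $d$ or $j$. By (3), $j$ decreases in expected time at most $2\varepsilon^{-(p-j)}$. Summing over $j$, all tokens enter $V$ in expected time at most $4\varepsilon^{-(p-1)}$.

If $|V|=1$ we are done. Otherwise let $F_n$ be the restriction to $V$ of the $n$-th subsequent letter. The restricted letters generate every constant map of $V$, so Assumption 5 holds for $\mathcal F_n=\{F_n\}$ with $\delta=\varepsilon$. The first times at which $F_n\cdots F_1$ and $F_1\cdots F_n$ are constant have the same law. Proposition 7 bounds their mean by $C\varepsilon^{-(|V|-1)}$. $\blacksquare$
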